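# Algorithm for exact maintenance of the bivariate two-sample Kolmogorov–Smirnov statistic in $\tilde O(n^{4/7})$ amortized time

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how fast the bivariate two-sample Kolmogorov–Smirnov statistic can be kept exact while points enter and leave either sample. Each update changes a sample size, and with it the weight of every point of that sample. We give a deterministic algorithm with $O(n^{4/7}\log^6 n)$ amortized update time. Under the combinatorial 4-clique hypothesis, no combinatorial algorithm has a smaller exponent. In contrast, $\tilde O(\sqrt n)$ amortized time suffices if an additive error of $1/n_1+1/n_2$ is allowed, where $n_1,n_2$ are the sample sizes.

## 1 Introduction

### 1.1 Background

Zawistowski [1] evaluates the bivariate statistic in $O(n\log n)$ time. The points of the two samples get weights $1/n_1$ and $-1/n_2$, and the plane is swept with a tree that tracks extrema of prefix sums. Related trees appear in [2], and fast approximations in higher dimensions in [3]. The paper [1] sets aside general insertions into its tree. We ask about insertions and deletions in the *samples*, which change the weights as well as the points.

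In one dimension this causes little trouble. A prefix-sum tree handles a fixed ratio $n_1:n_2$ [4]. For a varying ratio one can maintain a convex hull in $O(\log^2 n)$ time per update [5, 6].

In two dimensions, a fixed ratio leads to the dynamic weighted depth problem. The method of Overmars and Yap solves it in $\tilde O(\sqrt n)$ time per update [7, 8], where $\tilde O$ hides logarithmic factors. Conditional lower bounds for problems of this kind are given in [9, 10]. For a varying ratio, we know of no earlier exact method faster than near-linear recomputation.

We show that the varying ratio raises the combinatorial exponent from $1/2$ to $4/7$, assuming a standard hypothesis.

- Theorem 2.6 gives a deterministic algorithm with amortized update time $\tilde O(n^{4/7})$.
- Theorem 3.4 shows that update time $O(n^{4/7-\varepsilon})$ would allow 4-cliques in $\nu$-vertex graphs to be detected in time $O(\nu^{4-\varepsilon'})$.

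The *combinatorial 4-clique hypothesis* (see [10]) says that no combinatorial algorithm detects 4-cliques this fast. As usual, "combinatorial" is an informal term that excludes fast matrix multiplication. Both our algorithm and our reduction are combinatorial.

We borrow the merging of separated convex hulls from [5], the counting of lattice points on convex curves from Jarník [11], and the general plan of encoding cliques by overlapping rectangles from [8, 10].

### 1.2 The statistic as a parametric maximum

Let $A_1,A_2$ be finite multisets in the plane, of sizes $n_1,n_2$. Put $n=n_1+n_2$ and $\theta=n_1/n$. For a *threshold* $z$, let $N(z)$ count the points $p\le z$ (coordinatewise) of both samples, and let $X(z)$ count those of $A_1$. Define

$$V(z)=(N(z),X(z)),\qquad f_t(z)=X(z)-tN(z).$$

We call $t$ a *slope*. When both samples are nonempty, with empirical distribution functions $F_1,F_2$, the statistic is

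$$D=\sup_z|F_1(z)-F_2(z)|=\Big(\frac1{n_1}+\frac1{n_2}\Big)\max_z|f_\theta(z)|. \tag{1}$$

Exchanging the samples negates $f_\theta$. It is therefore enough to maintain $\max f_\theta$ and to run two copies of the algorithm. One update moves $\theta$ by at most $1/n$.

**Lemma 1.1.** *Sort the points by each coordinate, placing $A_2$ before $A_1$ among equal values. Replacing coordinates by positions in these orders does not change $\max f_\theta$.*

*Proof.* Every old quadrant is still a quadrant. Conversely, take a new quadrant and move its $x$-threshold through a class of formerly equal values. The value of $f_\theta$ first weakly decreases and then weakly increases, so one end of the class is at least as good. Move there, and do the same for $y$. □

## 2 Maintaining maxima for a window of slopes

Until Theorem 2.6 we work on a fixed grid. Here $U$ is a power of two, and the points lie in $\{1,\dots,U-1\}^2$ with at most one in each row and column. Thresholds lie in $\{0,\dots,U-1\}^2$. A range tree evaluates $V(z)$, and is updated, in $O(\log^2U)$ time using $O(U\log U)$ memory.

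We are given a *window*, which is an interval of length $w\le1$. Let $\Theta$ be the set of odd multiples of $1/(2U^2)$ in it. For $t\in\Theta$, the equality $f_t(z)=f_t(z')$ implies $V(z)=V(z')$, because $|N(z)-N(z')|<U$. Thus every set of thresholds has a unique optimal vector at $t$.

To *probe* a set $S$ at $t\in\Theta$ means to find a maximizer of $f_t$ on $S$. An update at the point $p$ *cuts* $S$ if $z\ge p$ holds for some but not all $z\in S$. An update that does not cut $S$ translates $V$ on $S$, so it preserves the maximizers of $S$ and of all its subsets.

### 2.1 Switch slopes

**Lemma 2.1.** *Suppose $z\le z'$ for all $z\in S$ and $z'\in S'$. There is a **switch slope** $s$ such that the maximum of $f_t$ on $S\cup S'$, for $t\in\Theta$, is attained in $S'$ when $t<s$ and in $S$ when $t\ge s$. It can be found with $O(\log U)$ probes and evaluations of $V$.*

*Proof.* Since $N(z)\le N(z')$, each difference $f_t(z')-f_t(z)$ is nonincreasing in $t$. Hence so is $\max_{S'}f_t-\max_Sf_t$. Apply binary search on $\Theta$. □

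A *dyadic square* is a product of two dyadic intervals of equal length. It is *empty* if it contains no data point.

**Lemma 2.2.** *Every empty dyadic square can be probed in $O(\log^2U)$ time, using a structure with $O(U\log U)$ memory, construction time $O(U\log^4U)$ and update time $O(\sqrt U\log^3U)$.*

*Proof.* If the empty square has lower left corner $(x_0,y_0)$, then on it

$$V(x,y)=V(x,y_0)+V(x_0,y)-V(x_0,y_0).$$

So it suffices to probe its bottom and left sides. By symmetry we treat only segments $I\times\{y\}$, where $I$ is dyadic of length $\ell$ and $y$ is a multiple of $\ell$.

Let $Y_I$ consist of $0$ and those numbers $\ell\lceil p_y/\ell\rceil<U$ for which $p$ is a point with $p_x\in I$. Then $|Y_I|\le\min(\ell+1,U/\ell)$. Keep $Y_I$ in a search tree. If $\ell\ge2$, store for each $y\in Y_I$ the switch slope of the two halves of $I\times\{y\}$.

To probe $I\times\{y\}$, find the largest $y'\le y$ in $Y_I$. No point lies in $I\times(y',y]$, so $V(x,y)-V(x,y')$ is constant for $x\in I$. The switch slope stored for $y'$ therefore selects the correct half, and we recurse there. This takes $O(\log^2U)$ time.

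There are $O(U\log U)$ switch slopes. Each costs $O(\log^3U)$ time if shorter intervals are processed first. An update at $p$ affects only intervals containing $p_x$, which hold $\sum_\ell\min(\ell+1,U/\ell)=O(\sqrt U)$ switch slopes. □

### 2.2 Keeping track of small squares

**Lemma 2.3.** *As $t$ ranges over $\Theta$, a square of side $\ell$ has at most $2+(4\ell^2w)^{1/3}$ optimal vectors.*

*Proof.* List them as $v_0,\dots,v_k$ by increasing $N$, and let $v_i$ be optimal at $t_i$. Write $v_i-v_{i-1}=(q_i,p_i)$. Uniqueness of the optimum gives $t_i<p_i/q_i<t_{i-1}$. These fractions thus decrease strictly and lie in the window.

Since $N$ varies by at most $2\ell$ on the square, $\sum q_i\le2\ell$. For $k\ge2$, convexity gives

$$w\ge\sum_{i=1}^{k-1}\frac1{q_iq_{i+1}}\ge\sum_{i=1}^{k-1}\frac4{(q_i+q_{i+1})^2}\ge\frac{4(k-1)^3}{(4\ell)^2}.\qquad\square$$

Fix a power of two $b\le U$ and put $\kappa=1+(b^2w)^{1/3}$. Dyadic squares of side $b$ are called *blocks*.

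**Lemma 2.4.** *Every block can be probed in $O(\log^2U)$ time. Beyond Lemma 2.2, this needs $O(U\kappa+U\log U)$ memory, construction time $O(U\kappa\log^4U)$ and update time $O(b\kappa\log^3U)$.*

*Proof.* Each nonempty dyadic square of side at most $b$ stores a *table*. The table divides $\Theta$ into runs with the same optimal vector and holds one maximizer per run. Squares are indexed in search trees by side, row and column. A square is probed by table lookup if it is nonempty, and by Lemma 2.2 otherwise.

Each vector is optimal on an interval of slopes, so Lemma 2.3 bounds the number of runs. The end of a run is found by binary search, probing the four quarters of the square. Working upwards from side 1, a table therefore costs $O(\kappa\log^3U)$ time.

There are fewer than $U$ nonempty squares of each side. Summing the bound of Lemma 2.3 over the sides gives the memory and construction bounds.

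An update at $p$ can cut a square $I\times J$, or change whether it is empty, only if $p_x\in I$ or $p_y\in J$. A strip of width $\ell$ holds at most $\ell$ points. So at most $2\ell$ tables of side $\ell$ need recomputation, which is $O(b)$ tables in all. □

### 2.3 Algorithm for the dynamic statistic

A *diagonal* is a maximal sequence of blocks in positions $(i,j),(i+1,j+1),\dots$. There are fewer than $2U/b$ diagonals. Every threshold of a block is dominated by every threshold of the next block on its diagonal.

For each diagonal we build a balanced binary tree with its blocks at the leaves. Each node represents the union of its blocks. By Lemma 2.1, each internal node can store the switch slope of its two children. A node is probed in $O(\log^2U)$ time by descending to one block and probing that block.

> **Algorithm 1: Update and query.**
>
> **Update at $p$:**
> 1. Update the range tree.
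> 2. Recompute the affected switch slopes of Lemma 2.2.
> 3. Recompute the affected tables of Lemma 2.4.
> 4. In each diagonal tree, recompute the nodes cut by the update, from the bottom up.
>
> **Query at $t\in\Theta$:** probe the root of each diagonal tree and return the best threshold found.

**Lemma 2.5.** *Algorithm 1 returns a global maximizer of $f_t$. Each operation takes $O((b\kappa+U/b)\log^4U)$ time. The structure is built in $O((U\kappa+U^2/b^2)\log^4U)$ time and uses $O(U\kappa+U^2/b^2+U\log U)$ memory.*

*Proof.* The diagonals partition the thresholds, and uncut nodes keep valid switch slopes. This proves correctness.

If a node contains a threshold $z\ge p$, then all thresholds of later nodes at the same depth dominate $p$. Hence at most one node per depth is cut. Ancestors of cut nodes are cut, so these nodes form a path from the root. A node is tested for being cut by looking at its least and greatest thresholds.

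Step 4 thus recomputes $O((U/b)\log U)$ switch slopes, each in $O(\log^3U)$ time. The trees have $O(U^2/b^2)$ nodes in total. The remaining costs come from Lemmas 2.2 and 2.4, since $\sqrt U\le b+U/b$. □

**Theorem 2.6.** *Starting from empty samples, consider any online sequence of $M$ insertions and deletions during which there are at most $n$ points. A deterministic algorithm reports $D$ exactly after each update (whenever it is defined), in total time $O(Mn^{4/7}\log^6n)$ and with $O(n^{8/7})$ memory. It runs on a word RAM and accesses coordinates only by comparisons.*

*Proof.* Divide the sequence into epochs. An epoch that starts with $n_0$ points lasts $\lfloor n_0/2\rfloor$ updates. While the size is below a constant, recompute $D$ directly.

Within an epoch, order each coordinate as in Lemma 1.1 and apply the list labeling algorithm of [12]. Under $k$ insertions, that algorithm maintains distinct order-preserving labels from a range of size $O(k)$, with $O(k\log^2k)$ time and label changes in total. Deleted points keep their places in the list until the epoch ends. This puts the data on a grid with $U=\Theta(n_0)$. When labels change, we delete all the affected points from the grid and then reinsert them. An epoch thus makes $O(n_0\log^2n_0)$ grid updates.

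Take $b=\Theta(n_0^{3/7})$ and $\tau=\lceil n_0^{4/7}\rceil$. At the start of the epoch, and after every $\tau$ updates of the samples, rebuild the structure for a window of radius $3\tau/n_0$ around the current $\theta$. Then $w=O(n_0^{-3/7})$ and $\kappa=O(n_0^{1/7})$. By Lemma 2.5, a grid operation costs $O(n_0^{4/7}\log^4n_0)$ and a rebuild costs $O(n_0^{8/7}\log^4n_0)$. An epoch therefore costs $O(n_0^{11/7}\log^6n_0)$. The last epoch may be incomplete, but it has $n_0\le M$. The stated bounds follow.

To report the answer, query at an odd multiple $t$ of $1/(2U^2)$ nearest to $\theta$. It lies in the window, because $\theta$ moves by at most $2/n_0$ per update. The denominator of $\theta$ is less than $U$, so unequal values of $f_\theta$ differ by more than $1/U$. Passing from $\theta$ to $t$ changes any such difference by less than $1/(2U)$. Hence the returned threshold also maximizes $f_\theta$, and (1) gives $D$. □

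**Corollary 2.7.** *In the same setting, $D$ can be maintained with additive error at most $1/n_1+1/n_2$ in $O(\sqrt n\log^6n)$ amortized time.*

*Proof.* Take $b=\Theta(\sqrt U)$ and rebuild every $\Theta(\sqrt U)$ updates, with constants chosen so that $w\le1/(2b)$. Keep tables for only one slope $t_0\in\Theta$, so that they have constant size. Represent each block by its maximizer at $t_0$, which loses at most $2bw\le1$ in $f_\theta$.

The vector of a representative is translated by updates that do not cut its block. So the diagonal trees work as before and find the best representative. The costs are those of Lemma 2.5 with $\kappa=1$. □

## 3 A matching conditional lower bound

The idea is that a small change of $\theta$ can move the best threshold in many columns at once. Each column will store one bit for each of $K$ slopes. Changing $\theta$ also shifts every $f_\theta(z)$ in proportion to $N(z)$. We place the competing thresholds on level sets of $N$, so that few updates cancel this shift exactly.

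Apart from the notation of Section 1, the symbols in this section are new.

### 3.1 Rounding and parameters

We use a known consequence of the Beck–Fiala theorem [13, 14].

**Lemma 3.1.** *Given rational numbers attached to $s\ge2$ locations in the plane, one can round each up or down, in polynomial time, so that the total error in every quadrant is $O(\log^4s)$.*

*Proof.* By [13], if each item belongs to at most $d$ sets of a family, one can round in polynomial time with error at most $d$ on every set. In rank space, each location lies in $O(\log^2s)$ dyadic rectangles. Each quadrant is a disjoint union of $O(\log^2s)$ of them. □

Let $K$ be a sufficiently large integer, and put

$$\Lambda=\lceil\log^5K\rceil,\quad m=10\Lambda,\quad\mu=m^2K,\quad g=\Big\lfloor\frac{K^3}{4m}\Big\rfloor,\quad L=2mK^4,\quad T=14m\mu,\quad w=\frac1{4K^3}.$$

Let $\rho\in[7K^3,8K^3]$ be a multiple of $2m$. Then

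$$w\rho\le2,\qquad T\le\rho,\qquad6mg\le\rho,\qquad2gT\le\mu\rho. \tag{2}$$

For $1\le k\le K+1$ define

$$q_k=(K+k)(2K+1)+2,\qquad p_k=(K+k)K+1.$$

Then $2K^2\le q_k\le5K^2$, and

$$\frac{p_k}{q_k}=\frac K{2K+1}+\frac1{(2K+1)q_k},\qquad\frac{p_k}{q_k}-\frac{p_{k+1}}{q_{k+1}}=\frac1{q_kq_{k+1}}>\frac1L.$$

These fractions lie in a subinterval of $[1/3,1/2]$ of length at most $w$. For $1\le k\le K$, choose a multiple $\theta_k$ of $1/L$ strictly between $p_{k+1}/q_{k+1}$ and $p_k/q_k$.

For $0\le h\le K+1$ put $Q_h=q_1+\dots+q_h$ and $P_h=p_1+\dots+p_h$. We have $Q_{K+1}\le6K^3$ and $|P_h-\theta_1Q_h|\le2$. By the choice of $\theta_k$,

$$h\mapsto P_h-\theta_kQ_h\ \text{ has its unique maximum at }h=k. \tag{3}$$

### 3.2 Placing the points

Fix three lists of vertices of a graph: $\alpha_1,\dots,\alpha_{g\mu}$, then $\beta_1,\dots,\beta_g$, then $\gamma_1,\dots,\gamma_K$.

We work in $\Omega=[1,g\mu+1)\times[1,g+1)$. *Column* $u$ is the part with $x\in[u,u+1)$, and *row* $j$ is the part with $y\in[j,j+1)$. *Tile* $(i,j)$ is the part of row $j$ in columns $(i-1)\mu+1,\dots,i\mu$.

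A *pile* is a group of coincident points. Different piles may share a location. There are four kinds.

(a) On the line $y=1$, column $u$ has *chain piles* of sizes $q_1,\dots,q_{K+1}$ at nondecreasing abscissas in $(u,u+1)$. Piles $k$ and $k+1$ have different abscissas exactly when $\alpha_u$ is adjacent to $\gamma_k$. The column also has a *leading pile* of size $\rho-Q_{K+1}$ at $(u,1)$.

(b) On the line $x=1$, row $j$ has $3\mu\rho/m$ piles of size $2m$, at distinct heights in $(j,j+1)$.

(c) Each tile has a *corner pile* of size $2m\mu$ at its lower left corner.

(d) Each tile contains $3\mu$ half-open rectangles, chosen below. Each rectangle has a pile of size $m$ at each of its four corners. Piles outside $\Omega$ are omitted.

Kinds (c) and (d) give $T$ points per tile, before omissions. Put

$$\hat N_{ij}=(i-1)\mu\rho+6(j-1)\mu\rho+(i-1)(j-1)T.$$

Let $Y_j(y)\in[0,6\mu\rho]$ count the points of kind (b) in row $j$ up to height $y$. However the rectangles are chosen, (2) shows that $z=(x,y)$ in tile $(i,j)$ satisfies

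$$\hat N_{ij}+Y_j(y)\le N(z)\le\hat N_{ij}+Y_j(y)+2\mu\rho. \tag{4}$$

This remains true if the tile's own rectangles are left out.

Consider the $g\times g$ array whose two-dimensional prefix sums are $(\hat N_{ij}+4\mu\rho)/L$. Its entries lie in $[0,6\mu\rho/L]$. Round it by Lemma 3.1 to integers $c_{ij}\ge0$, with prefix sums $C_{ij}$. Since $\mu\rho\ge mL$,

$$|LC_{ij}-\hat N_{ij}-4\mu\rho|\le\mu\rho. \tag{5}$$

For $z$ in tile $(i,j)$ put $E(z)=N(z)-LC_{ij}$. By (4) and (5), $|E(z)|\le5\mu\rho$. Let $r\in[0,2m)$ be the residue of $-Q_{K+1}$ modulo $2m$.

**Lemma 3.2.** *The rectangles of each tile can be chosen as $\mu$ **spikes** and $2\mu$ **ramps** with the following properties, where $\pi(z)$ counts the ramps containing $z$.*

1. *Each column of the tile has one spike, spanning the width of that column. On it, $\pi(z)=0$ and $E(z)=r+m+Q_h$, where $h$ counts the chain piles of that column dominated by $z$.*
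2. *Everywhere in $\Omega$, $E(z)\le5\rho\,\pi(z)+3\rho$.*

*Proof.* Treat the tiles in lexicographic order. Every horizontal edge strictly inside a row gets a height not used before. Later tiles do not affect $N$ on the current tile $(i,j)$. Let $N^0$ denote the count before this tile's rectangles are added.

Let $u$ be a column of the tile and $y\in[j,j+1)$. A threshold outside a half-open rectangle dominates an even number of its corners. Hence $N^0(u,y)\equiv r\pmod{2m}$. Each height in $(j,j+1)$ carries at most $2m$ points, so $N^0(u,\cdot)$ grows in steps of exactly $2m$. By (4) and (5), it starts below $LC_{ij}+r$ and ends above it. It therefore equals $LC_{ij}+r$ on a nonempty half-open interval $J_u\subset(j,j+1)$. Since $N^0(u+1,y)\ge N^0(u,y)+\rho$, the interval $J_{u+1}$ lies entirely below $J_u$.

Choose heights $y_u<y_u'<y_u''$ in $J_u$. Add the spike $[u,u+1)\times[y_u,y_u')$ and the ramp $[u,i\mu+1)\times[y_u'',j+1)$. For the first column $u_0$ of the tile, add $\mu$ further ramps of the same form, with bottom heights in $J_{u_0}$ above $y'_{u_0}$.

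A threshold in a spike dominates only one of the new piles, namely the lower left corner of that spike. This proves property 1.

For property 2, let $z=(x,y)$ lie in column $u$ of the tile. If $y\ge\sup J_{u_0}$, then $\pi(z)\ge\mu$, and $E(z)\le5\mu\rho$ suffices.

Otherwise let $u'$ be the last column of the tile with $y<\sup J_{u'}$, so that $N^0(u',y)\le LC_{ij}+r$. The ramps of columns $u'+1,\dots,u$ contain $z$, so $\pi(z)\ge u-u'$. A step of one column within the tile adds $\rho$ points of kind (a) to $N^0$, and at most $6m$ points from each lower tile. By (2), that is at most $2\rho$ per step. Adding the chain piles of column $u$ and the tile's own rectangles, we get

$$E(z)\le r+2\rho\,\pi(z)+\rho+T\le2\rho\,\pi(z)+3\rho.\qquad\square$$

### 3.3 Assigning the points to samples

The *content* of a pile is the number of its points that belong to $A_1$.

Give chain pile $k$ content $p_k$. Give every other pile a provisional content of $\theta_1$ times its size. Then subtract $P_{K+1}-\theta_1Q_{K+1}$ from the content of each leading pile except the first. Now $|f_{\theta_1}|\le2$ on $\Omega$. Round the contents by Lemma 3.1. The resulting function $e=f_{\theta_1}$ satisfies $|e|\le\Lambda/10$.

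We can *raise* a rectangle by an integer $\omega$: add $\omega$ to the contents at its lower left and upper right corners, and subtract $\omega$ at the other two. This adds $\omega$ to $X$ on the rectangle and leaves $X$ unchanged on the rest of $\Omega$.

Raise every ramp by $-\Lambda$. If $\alpha_u$ is adjacent to $\beta_j$, raise the spike in column $u$ of tile $(i,j)$ so that on it

$$X(z)=\theta_1LC_{ij}+\lfloor\theta_1(r+m)\rfloor+\Lambda+P_h. \tag{6}$$

The amount needed is an integer, because $\theta_1L$ is one. It lies in $[0,2\Lambda]$, by Lemma 3.2 and the bound on $e$.

A *state* consists of an index $k\le K$ and bits $a_u,b_j$. It modifies the contents as follows.

- If $a_u=1$, add 1 to leading pile $u$ and subtract 1 from leading pile $u+1$, if there is one.
- If $b_j=1$, add 1 to the corner pile of tile $(1,j)$ and subtract 1 from that of tile $(1,j+1)$, if there is one.
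- Subtract the integer $(\theta_1-\theta_k)Lc_{ij}$ from the corner pile of each tile $(i,j)$. This is at most $w(6\mu\rho+L)\le13\mu$.

Since $\theta_1\in[1/3,1/2]$, every content stays between zero and the size of its pile. Define

$$t_k=\Lambda+\lfloor\theta_1(r+m)\rfloor-\theta_k(r+m)+P_k-\theta_kQ_k+2.$$

**Lemma 3.3.** *In every state, $-3\mu\Lambda\le f_{\theta_k}\le t_k$ on $\Omega$. The value $t_k$ is attained exactly when there are $u,j$ with $a_u=b_j=1$ and with $\alpha_u$ adjacent to both $\beta_j$ and $\gamma_k$.*

*Proof.* Let $z$ lie in column $u$ and row $j$. Let $s(z)\ge0$ be the amount by which a spike containing $z$ was raised, or zero if there is none. Then

$$f_{\theta_k}(z)=e(z)-\Lambda\pi(z)+s(z)+(\theta_1-\theta_k)E(z)+a_u+b_j.$$

The lower bound follows from $\pi\le2\mu$, $|E|\le5\mu\rho$ and $0\le\theta_1-\theta_k\le w$.

Outside the raised spikes, Lemma 3.2 and $w\rho\le2$ give

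$$f_{\theta_k}(z)\le\Lambda/10+(10-\Lambda)\pi(z)+8<\Lambda<t_k.$$

On a raised spike in tile $(i,j)$ we have $N(z)=LC_{ij}+r+m+Q_h$. The state changes (6) by $a_u+b_j-(\theta_1-\theta_k)LC_{ij}$. All terms involving $C_{ij}$ cancel, leaving

$$f_{\theta_k}(z)=t_k+(P_h-\theta_kQ_h)-(P_k-\theta_kQ_k)+a_u+b_j-2.$$

By (3), this is at most $t_k$, with equality exactly when $h=k$ and $a_u=b_j=1$. The value $h=k$ occurs in column $u$ exactly when $\alpha_u$ is adjacent to $\gamma_k$. □

### 3.4 Reduction from 4-clique

**Theorem 3.4.** *Let $0<\varepsilon<4/7$. Suppose $D$ can be maintained exactly, for samples that may contain repeated points, with polynomial preprocessing time and $O(n^{4/7-\varepsilon})$ amortized update time. Then a combinatorial reduction detects a 4-clique in a $\nu$-vertex graph in $O(\nu^{4-\varepsilon'})$ time, for some $\varepsilon'>0$.*

*Proof.* We first make Lemma 3.3 readable from $D$. Add $6\mu\Lambda$ points of $A_1$ at $(0,0)$. This increases $f_{\theta_k}$ on every nonempty quadrant by $6\mu\Lambda(1-\theta_k)\ge3\mu\Lambda$, so all values become nonnegative.

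Let $S=O(g\mu\rho)$ be the number of points so far, and let $n$ be the least multiple of $L$ with $n\ge3S$. Add a *reservoir* pile of $n-S$ points above and to the right of everything else. In each state, choose its content so that $n_1=\theta_kn$. This is possible because $\theta_kn$ is an integer between $S$ and $n-S$.

Now $\theta=\theta_k$. A quadrant containing the reservoir contains all points and has value zero. By (1), the statistic $D$ therefore tells us whether $t_k$ is attained in Lemma 3.3. Note that $n=O(mK^7)$.

For each vertex $\delta$ of the graph, run one *round*:

1. Set $a_u=1$ exactly when $\alpha_u$ is adjacent to $\delta$.
2. For $k=1,\dots,K$, set $b_j=1$ exactly when $\beta_j$ is adjacent to both $\gamma_k$ and $\delta$. Move to this state and read $D$.

A 4-clique of the form $\{\alpha_u,\beta_j,\gamma_k,\delta\}$ exists exactly when $t_k$ is attained for some $k$ with $\gamma_k$ adjacent to $\delta$.

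Changing a content by one takes a deletion and an insertion. In a round, the bits $a_u$ cause $O(g\mu)$ such changes, and the bits $b_j$ cause $O(gK)$. The slope travels a distance of at most $2w$, including its return to $\theta_1$. This causes at most $2wLC_{gg}=O(g\mu)$ changes in corner piles. The reservoir needs at most $2wn=O(g\mu)$ changes beyond those that offset the others. So a round consists of $O(g\mu)$ updates.

Split the vertex set in three ways, into lists of $g\mu$, $g$ and $K$ vertices, padding with isolated vertices. Build one instance for each triple of lists and run $\nu$ rounds on it. Building and preprocessing an instance takes $K^{O(1)}$ time. Take $K=\lceil\nu^\eta\rceil$, with $\eta>0$ so small that this time and $g\mu$ are both $O(\nu)$. The total time is

$$O\Big(\frac{\nu^3}{g^2\mu K}\cdot\nu\,g\mu\,n^{4/7-\varepsilon}\Big)=O\Big(\frac{\nu^4n^{4/7-\varepsilon}}{gK}\Big)=O(\nu^4m^2K^{-7\varepsilon}).$$

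Since $m$ is polylogarithmic in $\nu$, this is $O(\nu^{4-\eta\varepsilon})$. □

The updates in this reduction do not depend on the answers, and they only move points from one sample to the other. The bound therefore holds even if the locations never change and all updates are known in advance.

## 4 Implementation

The algorithm needs only search trees and arithmetic on integers of $O(\log n)$ bits. We have not implemented it, and we have not tried to reduce the logarithmic factors.

Theorem 3.4 does not constrain algorithms that use fast matrix multiplication. Whether they can achieve an exponent below $4/7$ remains open.
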